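\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cs}{\mathsf{c}}
\newcommand{\sn}{\mathsf{s}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{When Do Stable Solutions of Convex Gradient Systems\\ Satisfy Universal H\"older Estimates?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov's flow for an objective $f:\R^n\to\R$ is the radial form, in dimension $d=4$, of the elliptic system
\[
\Delta U+\nabla f(U)=0,\qquad U:\Omega\subset\R^d\to\R^n .
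\]
We study stable classical solutions of this system for an arbitrary convex $C^2$ objective, with no assumption of symmetry, sign or cooperativity. For $2\le d\le9$, we bound a H\"older norm of $U$ and the $L^2$ norm of $\nabla U$ by the $L^1$ norm of $U$. The bounds hold in the interior and, for zero boundary values on a smooth bounded domain, up to the boundary. The constants depend on neither $f$ nor $n$. This is a vector-valued counterpart of the theorem of Cabr\'e, Figalli, Ros-Oton and Serra. For $d\ge10$ the H\"older bounds are known to fail, and we show that even the interior gradient bound cannot hold uniformly in $n$. The proof rests on cocoercivity of the second variation and uses no maximum principle. As a consequence, for $3\le d\le9$, every bounded solution that is stable outside a compact set converges at infinity to a minimizer of $f$ at an explicit rate. In particular, if $f$ attains its minimum, every eventually locally minimizing Nesterov trajectory satisfies $f(X(t))-\min f=O(t^{-2-2\sqrt3})$.
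\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $f:\R^n\to\R$ be convex. Su, Boyd and Cand\`es \cite{SBC} modeled Nesterov's accelerated method \cite{Nes} for minimizing $f$ by the equation
\begin{equation}\label{eq:nest}
\ddot X(t)+\frac3t\dot X(t)+\nabla f(X(t))=0 .
\end{equation}
Its solutions are critical points of an action \cite{WWJ}, which they need not minimize \cite{ZOD}. Morteza and Wright \cite{MW} asked when a trajectory locally minimizes the action on all sufficiently late intervals. For $f(y)=|y|^p/p$ with $p\ge2$, they showed that a nonzero trajectory does so exactly when $p=4$. They explained this exponent by viewing \eqref{eq:nest} as the radial case, with $d=4$, of the system
\begin{equation}\label{eq:sys}
\Delta U+\nabla f(U)=0,\qquad U:\Omega\subset\R^d\to\R^n .
\end{equation}
Local minimality then corresponds to \emph{stability}, that is, to the inequality
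\begin{equation}\label{eq:stab}
Q_U(\Phi):=\int_\Omega\Big(|\nabla\Phi|^2-\ip{\nabla^2f(U)\Phi}{\Phi}\Big)\,dx\ \ge0
\qquad\text{for all }\Phi\in C_c^\infty(\Omega;\R^n).
\end{equation}

This correspondence points to a class of systems that elliptic stability theory does not cover. In optimization, $f$ is a general convex function and $n$ is large. The entries of $\nabla f$ and the off-diagonal entries of $\nabla^2f$ have no sign, as one sees for $f(y)=\sum_k e^{\ip{v_k}{y}}$ with arbitrary vectors $v_k$. Hence the components of $U$ need not be superharmonic, and the system need not be cooperative. We are led to the following question.
\begin{quote}
\emph{In which dimensions $d$ does stability control a solution of \eqref{eq:sys}, uniformly over all convex objectives in any number of variables?}
\end{quote}

For $n=1$, this is a form of a well-known problem of Brezis \cite{Bre}. Cabr\'e, Figalli, Ros-Oton and Serra \cite{CFRS} solved that problem by proving a universal H\"older estimate for $d\le9$. They assume that the nonlinearity $f'$ is nonnegative and, at the boundary, that it is also nondecreasing and convex. Cabr\'e \cite{Cab} gave a quantitative proof. For weaker hypotheses in the scalar case, see the discussion in \cite{Cab} and the recent papers \cite{HZZ,Bdry}. For systems with general nonlinearities, the results known to us impose sign conditions and concern low dimensions or radial solutions. Cowan and Fazly \cite{CF} studied a cooperative gradient system with two components. They proved that its extremal solutions are bounded in convex domains for $d\le3$, and in balls for $d\le9$. Fazly and Ghoussoub \cite{FG} proved a Liouville theorem for $d\le4$; see also \cite{Faz}.

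Our main result (Theorem~\ref{thm:main}) reaches dimension nine for every convex objective.

\begin{thm*}
Let $2\le d\le 9$. There are $\alpha\in(0,1)$ and $C$, depending only on $d$, such that
\[
\|U\|_{C^\alpha(\overline B_{1/2})}+\|\nabla U\|_{L^2(B_{1/2})}\le C\,\|U\|_{L^1(B_1)}
\]
for every $n$, every convex $f\in C^2(\R^n)$, and every stable solution $U\in C^2(\overline B_1;\R^n)$ of \eqref{eq:sys}. For stable solutions $U\in C^2(\overline\Omega;\R^n)$ that vanish on the boundary of a smooth bounded domain $\Omega$, the estimate holds on all of $\overline\Omega$, with $C$ depending only on $\Omega$.
\end{thm*}

This is an a priori estimate for classical solutions. We do not treat weak solutions, and we do not optimize $\alpha$. The restriction $d\le9$ is optimal. For $d\ge10$, the H\"older bound fails already for $n=1$, by the examples of Joseph and Lundgren \cite{JL}. We show that the interior gradient bound also fails for $d\ge10$ when $n$ is unrestricted (Proposition~\ref{prop:ten}). By contrast, the scalar gradient bound of \cite{CFRS} holds in every dimension.

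The theorem yields a Liouville theorem and a uniform bound for the Dirichlet problem (Corollary~\ref{cor:main}). For $3\le d\le9$, it also determines the behavior at infinity of bounded solutions that are stable outside a compact set (Theorem~\ref{thm:ext}). They converge to a minimizer of $f$ at the rate found for scalar equations by Villegas \cite{Vil} and by Dupaigne and Farina \cite{DF}. For $d=4$, this gives necessary conditions for eventual local minimality that apply to every convex $C^2$ objective with a minimizer.

The proof starts from one observation. Stability and convexity together give $0\le Q_U(\Phi)\le\int|\nabla\Phi|^2$. Thus $Q_U$ is a convex function on $H^1_0$ with Lipschitz gradient, and it satisfies the cocoercivity inequality of smooth convex optimization \cite{BH}. When we apply that inequality to deformations of the domain, $f$ disappears from it. Oscillating deformations then give the gradient bound, and dilations give the H\"older bound. The weighted dilation that we use, and the bound on the radial derivative that it provides, are due to \cite{CFRS}. The equation satisfied by $x\cdot\nabla U$ was also used by Cabr\'e \cite{Cab}, under the scalar sign conditions above, to control a solution by its radial derivative near the boundary.

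Section~\ref{sec:setup} recalls the definitions. Section~\ref{sec:coco} proves the cocoercivity inequality, and Section~\ref{sec:energy} derives the energy estimates from it. Section~\ref{sec:holder} proves the main theorem. Section~\ref{sec:ext} treats stability outside a compact set and returns to Nesterov trajectories. Appendix~\ref{sec:app} constructs the example in dimension ten.

\section{Nesterov Flows and Gradient Systems}\label{sec:setup}

In this section, we fix notation and recall the link between trajectories and stable solutions. Throughout, $f\in C^2(\R^n)$ is convex. We write $|\cdot|$ for the Euclidean norm of a vector or a matrix, and all function norms are built from it. Points of $\R^d$ are denoted by $x$, with $r=|x|$ and $\hat x=x/r$. Points of $\R^n$ are denoted by $y$. Repeated indices are summed from $1$ to $d$, and $S:T=S_{ij}T_{ij}$.

\subsection{Stable Solutions}

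\begin{deff}[Stability]
Let $\Omega\subset\R^d$ be open. A \emph{stable solution} in $\Omega$ is a map $U\in C^2(\Omega;\R^n)$ that satisfies \eqref{eq:sys} and \eqref{eq:stab}. We call it a \emph{stable Dirichlet solution} if, in addition, $\Omega$ is a bounded $C^\infty$ domain, $U\in C^2(\overline\Omega;\R^n)$, and $U=0$ on $\partial\Omega$.
\end{deff}

By a \emph{variation} we mean an $H^1$ map with compact support in $\Omega$ or, for a Dirichlet solution, any map in $H_0^1(\Omega;\R^n)$. By density, \eqref{eq:stab} holds for all variations. We write $Q_U(\Phi,\Theta)$ for the symmetric bilinear form associated with $Q_U$.

If $U$ is stable for $f$, then $U(x_0+\rho x)-y_0$ is stable for the convex objective $\rho^2f(\cdot+y_0)$. Estimates that do not depend on $f$ can therefore be rescaled. By Fubini's theorem, $U$ also remains stable on $\Omega\times\R^k$ when we add variables on which it does not depend.

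\subsection{Nesterov Flow}

A \emph{Nesterov trajectory} is a solution $X:[0,\infty)\to\R^n$ of \eqref{eq:nest} with $\dot X(0)=0$. The next definition is taken from \cite{MW}.

\begin{deff}[Eventually locally minimizing]
A Nesterov trajectory $X$ is \emph{eventually locally minimizing} if there is $T_0>0$ with the following property. Whenever $T_0<a<b<\infty$, the curve $X|_{[a,b]}$ is an $H^1$-local minimizer of
\[
\mathcal L(\gamma)=\int_a^b t^3\Big(\tfrac12|\dot\gamma|^2-f(\gamma)\Big)\,dt
\]
among curves with the same endpoints.
\end{deff}

\begin{lem}\label{lem:bridge}
If $X$ is eventually locally minimizing, then $U(x)=X(|x|)$ solves \eqref{eq:sys} in $\R^4$ and is stable in $\{r>T_0\}$.
\end{lem}

\begin{proof}
We have $t^3\dot X(t)=-\int_0^ts^3\nabla f(X(s))\,ds$. Hence $\dot X(t)/t$ and $\ddot X(t)$ have the same limit at $t=0$, so $U\in C^2(\R^4)$. Equation \eqref{eq:nest} is then \eqref{eq:sys} in polar coordinates. Local minimality gives
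\[
\int t^3\Big(|\dot v|^2-\ip{\nabla^2f(X)v}{v}\Big)\,dt\ge0\qquad\text{for }v\in C_c^\infty((T_0,\infty);\R^n).
\]
Apply this to the restriction of $\Phi$ to each ray, integrate over the rays, and use $|\nabla\Phi|\ge|\partial_r\Phi|$.
\end{proof}

\section{Schr\"odinger Operators and Cocoercivity}\label{sec:coco}

The second variation is the quadratic form of the Schr\"odinger operator $\mathcal H_U=-\Delta-\nabla^2f(U)$. Stability bounds this operator from below, and convexity bounds it from above. The next proposition combines the two bounds. It is the only place where convexity enters the proof of the main theorem.

\begin{prop}[Cocoercivity]\label{prop:coco}
Let $U$ be a stable solution. For all variations $\Phi$ and $\Theta$,
\begin{equation}\label{eq:coco}
Q_U(\Phi,\Theta)^2\le Q_U(\Phi)\int|\nabla\Theta|^2,
\qquad\text{and hence}\qquad
2Q_U(\Phi,\Theta)-\int|\nabla\Theta|^2\le Q_U(\Phi).
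\end{equation}
\end{prop}

\begin{proof}
Since $Q_U\ge0$, the Cauchy--Schwarz inequality gives $Q_U(\Phi,\Theta)^2\le Q_U(\Phi)Q_U(\Theta)$. Since $\nabla^2f\succeq0$, we have $Q_U(\Theta)\le\int|\nabla\Theta|^2$.
\end{proof}

In operator form, \eqref{eq:coco} reads $\|\mathcal H_U\Phi\|_{H^{-1}}^2\le\ip{\mathcal H_U\Phi}{\Phi}$, which is the quadratic case of the Baillon--Haddad inequality \cite{BH}. It is useful when both sides can be computed without knowing $f$. This is the case for variations that come from deforming the domain.

Call a field $W\in C_c^\infty(\R^d;\R^d)$ \emph{admissible} if it is supported in $\Omega$, or if $U$ is a Dirichlet solution and $W$ is tangent to $\partial\Omega$. In both cases $\Phi_W:=W_j\,\partial_jU$ is a variation. Put
\[
M_{ij}=\partial_iW_j,\qquad T_{ij}=\ip{\partial_iU}{\partial_jU}.
\]
The $d\times d$ matrix $T$ is positive semidefinite, and $\tr T=|\nabla U|^2$. The following computation is of a standard type.

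\begin{lem}[Inner variations]\label{lem:inner}
For every admissible $W$ and every variation $\Theta$,
\begin{align}
Q_U(\Phi_W,\Theta)&=\int_\Omega\Big(2M_{ij}\ip{\partial_jU}{\partial_i\Theta}+\Delta W_j\ip{\partial_jU}{\Theta}\Big),\label{eq:mixed}\\
Q_U(\Phi_W)&=\int_\Omega S[W]:T,\label{eq:diag}
\end{align}
where
\[
S[W]=M^\top M+M^2-(\dv W)M+(\nabla\dv W)\otimes W-(W\cdot\nabla)M .
\]
In particular,
\begin{equation}\label{eq:radial}
S[\eta(r)x]=-\big((d-2)\eta^2+2r\eta\eta'\big)I+\big(4r\eta\eta'+r^2\eta'^2\big)\,\hat x\otimes\hat x .
\end{equation}
\end{lem}

\begin{proof}
Differentiating \eqref{eq:sys} shows that the $C^1$ map $\partial_jU$ is a weak solution of $\mathcal H_U\partial_jU=0$. We test this equation with $W_j\Theta$, sum over $j$, and subtract the result from $Q_U(\Phi_W,\Theta)$. This gives
\begin{equation}\label{eq:comm}
Q_U(\Phi_W,\Theta)=\int_\Omega M_{ij}\Big(\ip{\partial_jU}{\partial_i\Theta}-\ip{\partial_{ij}U}{\Theta}\Big).
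\end{equation}
Integrating the last term by parts in $x_i$ proves \eqref{eq:mixed}.

Next take $\Theta=W_l\partial_lU$ in \eqref{eq:comm}. Since $\ip{\partial_jU}{\partial_{il}U}-\ip{\partial_{ij}U}{\partial_lU}=\partial_lT_{ij}-\partial_jT_{il}$, we obtain
\[
Q_U(\Phi_W)=\int_\Omega\Big(M_{ij}M_{il}T_{jl}+M_{ij}W_l\,(\partial_lT_{ij}-\partial_jT_{il})\Big).
\]
Integration by parts gives \eqref{eq:diag}. There are no boundary terms, because on $\partial\Omega$ the field $W$ is tangent and $W_lT_{il}=\ip{\partial_iU}{\Phi_W}=0$.

Finally, let $W=\eta x$ and $q=r\eta'$. Then $M=\eta I+q\,\hat x\otimes\hat x$ and $\dv W=d\eta+q$, so
\[
(\nabla\dv W)\otimes W=\eta(dq+rq')\,\hat x\otimes\hat x,\qquad
(W\cdot\nabla)M=\eta\,(qI+rq'\,\hat x\otimes\hat x).
\]
Substitution gives \eqref{eq:radial}.
\end{proof}

\section{Energy Estimates}\label{sec:energy}

In this section, we bound $\nabla U$ in $L^2$ by $U$ in $L^1$. The idea is to apply \eqref{eq:coco} to rapidly oscillating fields $W$ and to average over their directions. On a smooth bounded domain $D$, we use the interpolation inequality
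\begin{equation}\label{eq:interp}
\|U\|_{L^2(D)}\le\varepsilon\|\nabla U\|_{L^2(D)}+C(\varepsilon,D)\|U\|_{L^1(D)} .
\end{equation}
It follows from the scalar inequality applied to $|U|$, so its constant does not depend on $n$.

\begin{prop}[Interior energy estimate]\label{prop:energy}
Let $2\le d\le9$, and let $U\in C^2(\overline B_1;\R^n)$ be a stable solution in $B_1$. Then
\[
\|\nabla U\|_{L^2(B_{1/2})}\le C(d)\,\|U\|_{L^1(B_1)} .
\]
\end{prop}

\begin{proof}
Put $a=\|\nabla U\|_{L^2(B_1)}$ and $b=\|U\|_{L^2(B_1)}$, and let $K\ge1$. We write $\approx$ for equality up to an error of at most $C(d)(K^{-1}a^2+K^3b^2)$. Terms of size $Kab$ or $K^2b^2$ are errors of this kind.

\paragraph{Step 1: the test fields.}
Fix $\zeta,\chi\in C_c^\infty(B_1;[0,1])$ with $\zeta=1$ on $B_{1/2}$ and $\chi=1$ on the support of $\zeta$. For a unit vector $e\in\R^d$ and a phase $\theta$, put
\[
\cs=\cos(Ke\cdot x+\theta),\qquad \sn=\sin(Ke\cdot x+\theta),\qquad W=K^{-1}\zeta\,\sn\,e .
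\]
Then $M=\zeta\cs\,e\otimes e+O(K^{-1})$ and $\Delta W=O(K)$. The matrices $(\nabla\dv W)\otimes W$ and $(W\cdot\nabla)M$ both equal $-\zeta^2\sn^2e\otimes e+O(K^{-1})$. Hence $S[W]=\zeta^2\cs^2\,e\otimes e+O(K^{-1})$. With $Z=\zeta U$, extended by zero, \eqref{eq:diag} gives
\[
Q_U(\Phi_W)\approx\int_{\R^d}\cs^2|\partial_eZ|^2 .
\]
Define $V:\R^d\to\R^n$ through its Fourier transform, and then define $\Theta$, by
\[
\widehat V(\xi)=\frac{(e\cdot\xi)^2}{|\xi|^2}\,\widehat Z(\xi),\qquad \Theta=2\chi\,\cs\,V .
\]
We have $\|V\|_{L^2}\le b$ and $\|\nabla V\|_{L^2}\le C(a+b)$. Moreover, $\|\nabla\Theta-2\chi\cs\nabla V\|_{L^2}\le CKb$. Therefore, by \eqref{eq:mixed},
\[
Q_U(\Phi_W,\Theta)\approx4\int_{\R^d}\cs^2\ip{\partial_eZ}{\partial_eV},
\qquad
\int|\nabla\Theta|^2\approx4\int_{\R^d}\chi^2\cs^2|\nabla V|^2\le4\int_{\R^d}\cs^2|\nabla V|^2 .
\]

\paragraph{Step 2: averaging.}
We insert these expressions into the second inequality in \eqref{eq:coco} and average over $\theta$, which replaces $\cs^2$ by $1/2$. By Plancherel's theorem,
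\[
\int\ip{\partial_eZ}{\partial_eV}=\int|\nabla V|^2=\int\frac{(e\cdot\xi)^4}{|\xi|^2}|\widehat Z|^2\,d\xi .
\]
It follows that
\[
\int\Big(4\,\frac{(e\cdot\xi)^4}{|\xi|^2}-(e\cdot\xi)^2\Big)|\widehat Z|^2\,d\xi\le C(K^{-1}a^2+K^3b^2).
\]
The averages of $(e\cdot\xi)^2$ and $(e\cdot\xi)^4$ over unit vectors $e$ are $|\xi|^2/d$ and $3|\xi|^4/(d(d+2))$. Averaging over $e$ thus gives
\begin{equation}\label{eq:ten}
\frac{10-d}{d(d+2)}\int|\nabla Z|^2\le C(K^{-1}a^2+K^3b^2).
\end{equation}
Since $d\le9$, we may take $K$ large and then apply \eqref{eq:interp}. For every $\varepsilon>0$, we obtain
\begin{equation}\label{eq:eps}
\int_{B_{1/2}}|\nabla U|^2\le\varepsilon\int_{B_1}|\nabla U|^2+C(\varepsilon,d)\|U\|_{L^1(B_1)}^2 .
\end{equation}

\paragraph{Step 3: absorption.}
We use Simon's covering argument \cite{Sim}. Let $\mathcal N<\infty$ be the supremum of $\rho^{d+2}\int_{B_\rho(z)}|\nabla U|^2$ over all balls with $B_{2\rho}(z)\subset B_1$. Such a ball $B_\rho(z)$ is covered by $C(d)$ balls $B_{\rho/4}(z_k)$ with $z_k\in B_\rho(z)$. Each ball $B_{\rho/2}(z_k)$ again occurs in the supremum. Rescaling \eqref{eq:eps} to these balls and summing gives
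\[
\mathcal N\le C(d)\,\varepsilon\,\mathcal N+C(\varepsilon,d)\|U\|_{L^1(B_1)}^2 .
\]
Choosing $\varepsilon$ with $C(d)\varepsilon\le1/2$ completes the proof.
\end{proof}

For a global estimate, we must also prevent energy from concentrating in a thin boundary layer. We use fields that, on the boundary, stretch the normal direction and one tangent direction equally.

\begin{prop}[Global energy estimate]\label{prop:global}
Let $2\le d\le9$, and let $U$ be a stable Dirichlet solution in $\Omega$. Then
\[
\|\nabla U\|_{L^2(\Omega)}\le C(\Omega)\,\|U\|_{L^1(\Omega)} .
\]
\end{prop}

\begin{proof}
Put $a=\|\nabla U\|_{L^2(\Omega)}$ and $b=\|U\|_{L^2(\Omega)}$. Let $\delta$ be the signed distance to $\partial\Omega$, positive inside, and let $\pi$ be the nearest-point projection onto $\partial\Omega$. Both are smooth in a tubular neighborhood of $\partial\Omega$. Fix a cutoff $\chi$ that is supported there and equals $1$ near $\partial\Omega$.

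For a unit vector $e$, set $\psi=e\cdot\pi$, $\tau=\nabla\psi$ and $\nu=\nabla\delta$. Then $\tau\cdot\nu=0$ throughout the neighborhood. On $\partial\Omega$, the vector $\tau$ is the tangential part of $e$. With $\cs=\cos(K\psi+\theta)$ and $\sn=\sin(K\psi+\theta)$, define
\[
W=\chi\big(K^{-1}\sn\,\tau+\cs\,|\tau|^2\delta\,\nu\big),\qquad
\mu=\tfrac12\chi\,\cs\,|\tau|^2,\qquad \Theta=\mu U .
\]
The field $W$ is admissible, and $\Theta\in H^1_0(\Omega;\R^n)$. By \eqref{eq:coco} and Lemma~\ref{lem:inner},
\begin{equation}\label{eq:N}
\int_\Omega N:T\le C(K,\Omega)(ab+b^2),\qquad N:=4\mu M-\mu^2I-S[W].
\end{equation}

We compute $N$ on $\partial\Omega$. Put $H=\tau\otimes\tau+|\tau|^2\nu\otimes\nu$, so that $H^2=|\tau|^2H$. On $\partial\Omega$,
\[
W=K^{-1}\sn\,\tau,\qquad M=\cs H+K^{-1}\sn\,\nabla^2\psi .
\]
Since $W$ is tangent, we may differentiate the last formula along $W$. This gives
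\[
(W\cdot\nabla)M=-\sn^2|\tau|^2H+O(K^{-1})\qquad\text{on }\partial\Omega .
\]
Near $\partial\Omega$, the relation $\tau\cdot\nu=0$ gives
\[
\dv W=2\cs|\tau|^2+K^{-1}\sn\,\Delta\psi+\cs\,\delta\dv(|\tau|^2\nu).
\]
Hence $(\nabla\dv W)\otimes W=-2\sn^2|\tau|^2\tau\otimes\tau+O(K^{-1})$ on $\partial\Omega$. The first three terms of $S[W]$ cancel there up to $O(K^{-1})$, and so
\[
S[W]=\sn^2|\tau|^2(H-2\tau\otimes\tau)+O(K^{-1})\qquad\text{on }\partial\Omega .
\]
On $\partial\Omega$, the average of $N$ over $\theta$ is therefore
\[
\tfrac12|\tau|^2\Big(3\,\tau\otimes\tau+|\tau|^2\nu\otimes\nu-\tfrac14|\tau|^2I\Big)+O(K^{-1}).
\]

Let $\overline N$ be the symmetric part of the average of $N$ over both $\theta$ and $e$. Let $m=m(d)>0$ be the average over $e$ of $|\tau|^4$ at a boundary point. By rotational symmetry in the tangent space,
\[
\overline N=\frac m2\Big(\frac3{d-1}(I-\nu\otimes\nu)+\nu\otimes\nu-\frac14I\Big)+O(K^{-1})
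\qquad\text{on }\partial\Omega .
\]
For $d\le9$, the main term is at least $\frac m{16}I$. Fix $K=K(\Omega)$ large. By continuity, there is $\delta_0=\delta_0(\Omega)>0$ such that $\overline N\succeq\frac m{32}I$ on $\{0\le\delta\le\delta_0\}$. On the rest of $\Omega$, the matrix $\overline N$ is bounded, and Proposition~\ref{prop:energy} with a covering bounds the integral of $|\nabla U|^2$ by $C\|U\|_{L^1(\Omega)}^2$. The average of \eqref{eq:N} now gives
\[
a^2\le C(\Omega)\big(ab+b^2+\|U\|_{L^1(\Omega)}^2\big).
\]
Young's inequality and \eqref{eq:interp} finish the proof.
\end{proof}

\section{H\"older Estimates for Convex Objectives}\label{sec:holder}

In this section, we prove the main result and show that the restriction $d\le9$ cannot be relaxed.

\begin{thm}\label{thm:main}
Let $2\le d\le9$. There is $\alpha=\alpha(d)\in(0,1)$ such that the following statements hold for every $n\ge1$ and every convex $f\in C^2(\R^n)$.
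\begin{enumerate}
\item[(i)] If $U\in C^2(\overline B_1;\R^n)$ is a stable solution in $B_1$, then
\[
\|U\|_{C^\alpha(\overline B_{1/2})}+\|\nabla U\|_{L^2(B_{1/2})}\le C(d)\,\|U\|_{L^1(B_1)} .
\]
\item[(ii)] If $U$ is a stable Dirichlet solution in a bounded $C^\infty$ domain $\Omega$, then
\[
\|U\|_{C^\alpha(\overline\Omega)}+\|\nabla U\|_{L^2(\Omega)}\le C(\Omega)\,\|U\|_{L^1(\Omega)} .
\]
\end{enumerate}
\end{thm}

The proof uses the scale-invariant energy
\[
E(\rho_1,\rho_2)=\int_{\Omega\cap\{\rho_1<r<\rho_2\}}r^{2-d}|\nabla U|^2\,dx .
\]
The next lemma says that the energy of an annulus is controlled by the energy at its two ends, however many scales the annulus spans.

\begin{lem}\label{lem:ends}
Let $3\le d\le9$ and $0<\rho_1<\rho_2$. Assume one of the following.
\begin{enumerate}
\item[(a)] $U$ is a stable solution in an open set containing $\{\rho_1/2\le r\le2\rho_2\}$.
\item[(b)] $U$ is a stable Dirichlet solution, $0\in\partial\Omega$, and $\rho_2\le\rho_0$, where $\rho_0>0$ is a small constant depending only on $\Omega$.
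\end{enumerate}
Then
\[
E(\rho_1,\rho_2)\le C(d)\,\big(E(\rho_1/2,\rho_1)+E(\rho_2,2\rho_2)\big).
\]
\end{lem}

\begin{proof}
Put $h=(d-2)/2$ and $\eta=r^{-h}\zeta(r)$. Here $\zeta$ is a smooth cutoff that is supported in $[\rho_1/2,2\rho_2]$, equals $1$ on $[\rho_1,\rho_2]$, and satisfies $r^k|\zeta^{(k)}|\le C$ for $k\le2$.

In case (a), put $Y=x$ and $\kappa=0$. In case (b), let $\delta$ be the signed distance as before, and put
\[
Y=x+(\delta-x\cdot\nabla\delta)\nabla\delta .
\]
This field is tangent to $\partial\Omega$. For $r\le2\rho_0$ it satisfies $|D^k(Y-x)|\le\kappa r^{2-k}$ for $k\le2$, with $\kappa=\kappa(\Omega)$. We assume $\kappa\rho_0\le1$. In both cases $W=\eta Y$ is admissible. Set
\[
\mathcal E=E(\rho_1/2,2\rho_2),\qquad
G=E(\rho_1/2,\rho_1)+E(\rho_2,2\rho_2)+\kappa\rho_2\,\mathcal E,\qquad
P=\int_{\Omega\cap\{\rho_1<r<\rho_2\}}r^{2-d}|\partial_rU|^2 .
\]
The constants below depend only on $d$.

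\paragraph{Step 1: the radial derivative.}
This step is the computation of \cite[Lemma 2.1]{CFRS}, except that we keep the term $Q_U(\Phi_W)$. By \eqref{eq:radial},
\[
S[\eta x]=-h(4-h)\,r^{2-d}\,\hat x\otimes\hat x\qquad\text{for }\rho_1<r<\rho_2,
\]
and $|S[\eta x]|\le Cr^{2-d}$ on the two end annuli. Also $|S[W]-S[\eta x]|\le C\kappa r^{3-d}$. Thus \eqref{eq:diag} gives $Q_U(\Phi_W)+h(4-h)P\le CG$. Since $0<h<4$ and $Q_U\ge0$,
\begin{equation}\label{eq:step1}
Q_U(\Phi_W)\le CG,\qquad P\le CG .
\end{equation}

\paragraph{Step 2: the angular derivatives.}
In case (a), let $V=U-\overline U(r)$, where $\overline U(r)$ is the mean of $U$ over $\partial B_r$. In case (b), let $V=U$, extended by zero outside $\Omega$. If $\rho_0$ is small, this extension vanishes on the cap $\{\hat x\cdot\nabla\delta(0)\le-1/2\}$ of each sphere of radius $r\le2\rho_0$. In both cases, Poincar\'e's inequality on spheres, applied to each component, gives
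\[
\int_{\partial B_r}\big(|\nabla V|^2+r^{-2}|V|^2\big)\le C\int_{\Omega\cap\partial B_r}|\nabla U|^2
\]
for almost every $r\in(\rho_1/2,2\rho_2)$. Hence the variation $\Theta=\eta V$ satisfies
\begin{equation}\label{eq:theta}
\int\big(|\nabla\Theta|^2+r^{-2}|\Theta|^2\big)\le C\mathcal E .
\end{equation}

We first evaluate the integrand in \eqref{eq:mixed} with $\eta x$ in place of $W$. For $\rho_1<r<\rho_2$, this field has derivative $\eta(I-h\,\hat x\otimes\hat x)$, and its Laplacian is a constant multiple of $\eta\hat x/r$. The angular derivatives of $\Theta$ are $\eta$ times those of $U$. The integrand therefore equals
\[
2r^{2-d}\big(|\nabla U|^2-|\partial_rU|^2\big)+O\Big(r^{-h}|\partial_rU|\,\big(|\nabla\Theta|+r^{-1}|\Theta|\big)\Big).
\]
On the end annuli, the integrand is bounded by $Cr^{-h}|\nabla U|(|\nabla\Theta|+r^{-1}|\Theta|)$. Passing from $\eta x$ to $W$ changes the integrand, at every point, by at most $\kappa r$ times this last bound. By \eqref{eq:theta} and the Cauchy--Schwarz inequality,
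\[
2\big(E(\rho_1,\rho_2)-P\big)\le Q_U(\Phi_W,\Theta)+C\sqrt{P\mathcal E}+C\sqrt{G\mathcal E}+CG .
\]

\paragraph{Step 3: cocoercivity.}
By \eqref{eq:coco}, \eqref{eq:step1} and \eqref{eq:theta}, we have $Q_U(\Phi_W,\Theta)\le C\sqrt{G\mathcal E}$. Since $P\le CG$ and $\mathcal E\le E(\rho_1,\rho_2)+G$, Step 2 gives $\mathcal E\le C\sqrt{G\mathcal E}+CG$. Hence $\mathcal E\le C_1G$ with $C_1=C_1(d)$. In case (a) this is the claim. In case (b), we require $C_1\kappa\rho_0\le1/2$ and absorb the last term of $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The gradient bounds are Propositions~\ref{prop:energy} and~\ref{prop:global}. The supremum of $|U|$ is controlled by the $L^1$ norm and the H\"older seminorm. It thus suffices to bound the seminorm by the $L^2$ norm of the gradient.

\paragraph{Case $3\le d\le9$.}
We let $\rho_1\to0$ in Lemma~\ref{lem:ends}. Since $\nabla U$ is bounded, $E(\rho_1/2,\rho_1)\to0$. We obtain $E(0,\rho)\le CE(\rho,2\rho)$, and adding $CE(0,\rho)$ to both sides gives
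\[
E(0,\rho)\le2^{-2\alpha}E(0,2\rho)
\]
for some $\alpha=\alpha(d)\in(0,1)$. We iterate this inequality, starting from $E(0,R/2)\le CE(R/2,R)$. After translating the center to $z$, we get
\begin{equation}\label{eq:morrey}
\int_{\Omega\cap B_\rho(z)}|\nabla U|^2\le C\Big(\frac\rho R\Big)^{d-2+2\alpha}\int_{\Omega\cap B_R(z)}|\nabla U|^2,
\qquad0<\rho\le R .
\end{equation}
This holds whenever $\overline B_R(z)\subset\Omega$, and whenever $U$ is a Dirichlet solution, $z\in\partial\Omega$ and $R\le2\rho_0$.

For (i), use \eqref{eq:morrey} with $z\in\overline B_{5/8}$ and $R=1/8$. Morrey's lemma \cite[Theorem 7.19]{GT} states that a bound $\int_{B_\rho}|\nabla u|^2\le A^2\rho^{d-2+2\alpha}$ on small balls bounds the local $C^\alpha$ seminorm of a scalar function $u$ by $CA$. We apply it to $u=\ip Uv$ and take the supremum over unit vectors $v\in\R^n$. This gives
\begin{equation}\label{eq:semi}
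[U]_{C^\alpha(\overline B_{1/2})}\le C(d)\,\|\nabla U\|_{L^2(B_{3/4})} .
\end{equation}
By Proposition~\ref{prop:energy} and a covering, the right-hand side is at most $C(d)\|U\|_{L^1(B_1)}$.

For (ii), we claim that, for all $z\in\overline\Omega$ and $\rho\le\rho_0/4$,
\[
\int_{\Omega\cap B_\rho(z)}|\nabla U|^2\le C(\Omega)\,\rho^{d-2+2\alpha}\,\|\nabla U\|_{L^2(\Omega)}^2 .
\]
Let $\ell$ be the distance from $z$ to $\partial\Omega$. If $\ell\ge\rho_0/2$, use \eqref{eq:morrey} with $R=\rho_0/4$. Suppose that $\ell<\rho_0/2$. If $\rho\ge\ell/2$, then $B_\rho(z)$ lies in a ball of radius $3\rho$ centered on $\partial\Omega$, and we use the boundary case of \eqref{eq:morrey}. If $\rho<\ell/2$, we use \eqref{eq:morrey} with $R=\ell/2$ and then the previous case. This proves the claim. Morrey's lemma, applied as above to the extension of $U$ by zero, gives (ii).

\paragraph{Case $d=2$.}
Regard $U$ as a stable solution on $\Omega\times\R\subset\R^3$. The proof of Lemma~\ref{lem:ends} is local, and it uses the boundary only through bounds on the derivatives of $\delta$. It therefore applies to this cylinder. The argument above again bounds the H\"older seminorm by the $L^2$ norm of the gradient.
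\end{proof}

\begin{rmk}[Intuition for Theorem~\ref{thm:main}]
Stability alone controls the radial derivative, so the remaining danger is a solution that is nearly homogeneous of degree zero. In \cite{CFRS}, such a solution is excluded because a superharmonic function on a sphere is constant. Here it is excluded by the identity $\mathcal H_U(x\cdot\nabla U)=-2\Delta U$. When the dilation has a small second variation, cocoercivity makes $\Delta U$ small in $H^{-1}$, and a harmonic function of degree zero is constant. Convexity cannot simply be dropped. The functions $\tanh(x_1/\varepsilon)$ are uniformly bounded stable solutions for $f(y)=-(1-y^2)^2/(2\varepsilon^2)$, and they violate both bounds in (i) as $\varepsilon\to0$.
\end{rmk}

We record two direct consequences.

\begin{cor}\label{cor:main}
Let $2\le d\le9$, and let $f\in C^2(\R^n)$ be convex.
\begin{enumerate}
\item[(i)] Every stable solution in $\R^d$ with $|U(x)|=o(|x|^\alpha)$ at infinity is constant.
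\item[(ii)] Suppose that $\tr\nabla^2f(y)\to\infty$ as $|y|\to\infty$. Fix a bounded $C^\infty$ domain $\Omega$ and $\lambda_0>0$. Then the stable Dirichlet solutions of $\Delta U+\lambda\nabla f(U)=0$ with $\lambda\ge\lambda_0$ form a bounded subset of $C^\alpha(\overline\Omega;\R^n)$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), rescaling Theorem~\ref{thm:main}(i) gives $[U]_{C^\alpha(\overline B_{R/2})}\le CR^{-\alpha}\sup_{B_R}|U|\to0$ as $R\to\infty$.

For (ii), suppose that $\Lambda=\max|U|>0$. Theorem~\ref{thm:main}(ii) gives $\|U\|_{C^\alpha(\overline\Omega)}\le C(\Omega)\Lambda$. Hence $|U|\ge\Lambda/2$ on a ball around a maximum point, with radius depending only on $\Omega$. This ball lies in $\Omega$, because $U=0$ on $\partial\Omega$. We test stability with a fixed bump function on this ball times each coordinate vector of $\R^n$, and add the results. This gives
\[
\lambda\inf_{|y|\ge\Lambda/2}\tr\nabla^2f(y)\le C(\Omega)\,n,
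\]
which bounds $\Lambda$.
\end{proof}

We now turn to $d\ge10$. For $n=1$ and $f(y)=\lambda e^y$, the stable Dirichlet solutions in $B_1$ increase to $-2\log|x|$ as $\lambda\uparrow2(d-2)$ \cite{JL}. Thus both H\"older bounds in Theorem~\ref{thm:main} fail. The next proposition, proved in Appendix~\ref{sec:app}, shows that Proposition~\ref{prop:energy} fails too, even with the $L^\infty$ norm on the right.

\begin{prop}\label{prop:ten}
Let $d\ge10$ and $R\ge1$. There are $n$, a convex $f\in C^\infty(\R^n)$, and a stable solution $U\in C^\infty(\overline B_1;\R^n)$ such that $|U|\equiv1$ and $|\nabla U|\equiv R$.
\end{prop}

\begin{rmk}[What is special about $d=10$?]
The threshold appears twice in our proof. In Lemma~\ref{lem:ends}, it comes from dilations about a point, through the factor $h(4-h)=(d-2)(10-d)/4$. The obstruction there is the singularity $-2\log|x|$. In \eqref{eq:ten}, it comes from the fourth moment of a random direction. The obstruction there is the solution of Proposition~\ref{prop:ten}, which oscillates everywhere and concentrates nowhere. In that example $n$ depends on $R$. We do not decide whether a gradient bound with a constant depending on $n$ holds for $d\ge10$.
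\end{rmk}

\section{Stability Outside a Compact Set and Nesterov Dynamics}\label{sec:ext}

By Lemma~\ref{lem:bridge}, stability outside a compact set is the nonradial counterpart of eventual local minimality. In this section, we show that it forces fast convergence to a minimizer. The exponents and the choice of test function come from the scalar theory. They are due to Villegas \cite{Vil} for radial solutions, and to Dupaigne and Farina \cite{DF} for nonnegative nonlinearities. Our estimates take the place of symmetry and superharmonicity in their arguments.

\subsection{Behavior at Infinity}

Put $h=(d-2)/2$ and $\beta=\sqrt{d-1}-1$.

\begin{thm}\label{thm:ext}
Let $3\le d\le9$, let $f\in C^2(\R^n)$ be convex, and let $U$ be a bounded stable solution in $\{r>R_0\}$, where $R_0>0$. Then $f$ has a minimizer $y^\star$ such that, at infinity,
\[
|U(x)-y^\star|=O(|x|^{-h-\beta}),\qquad
\int_{\{r>R\}}\big(|\nabla U|^2+f(U)-\min f\big)=O(R^{-2\beta}).
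\]
If moreover $U$ is a $C^2$ solution of \eqref{eq:sys} on all of $\R^d$, then
\begin{equation}\label{eq:poh}
\int_{\R^d}|\nabla U|^2=\int_{\R^d}\ip{\nabla f(U)}{U-y^\star}=\frac{2d}{d-2}\int_{\R^d}\big(f(U)-\min f\big)<\infty .
\end{equation}
\end{thm}

\begin{proof}
In this proof, constants may depend on $U$. Put $R_1=4R_0$. Since $U$ is bounded, Proposition~\ref{prop:energy} and a covering show that $E(\rho,2\rho)$ is bounded for $\rho\ge R_1$. Lemma~\ref{lem:ends} then gives $E(R_1,\infty)<\infty$. In particular, $E(\rho,2\rho)\to0$ as $\rho\to\infty$.

By stability, \eqref{eq:diag} and \eqref{eq:radial},
\[
\int\Big(\big((d-2)\eta^2+2r\eta\eta'\big)|\nabla U|^2-\big(4r\eta\eta'+r^2\eta'^2\big)|\partial_rU|^2\Big)\le0 .
\]
By mollification, this holds for every Lipschitz $\eta$ with compact support in $(R_0,\infty)$. Where $\eta$ is a multiple of $r^\gamma$, the integrand equals
\[
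\eta^2\Big((d-2+2\gamma)\big(|\nabla U|^2-|\partial_rU|^2\big)+\big(d-1-(1+\gamma)^2\big)|\partial_rU|^2\Big).
\]
This is nonnegative for $\gamma=\beta$. It is also nonnegative for $\gamma=-h$, since $d-1-(1-h)^2=h(4-h)$. For $R>R_1$ and $\rho>2R$, take
\[
\eta=r^\beta\ \text{ on }[R_1,R],\qquad
\eta=R^\beta\ \text{ on }[R,2R],\qquad
\eta=R^\beta(2R/r)^h\ \text{ on }[2R,\rho],
\]
and interpolate linearly to zero on $[R_1/2,R_1]$ and on $[\rho,2\rho]$. The innermost annulus contributes a constant. For fixed $R$, the outermost one contributes $O(E(\rho,2\rho))$, which tends to zero. Hence
\begin{equation}\label{eq:tail}
(d-2)R^{2\beta}\int_{\{R<r<2R\}}|\nabla U|^2\le C .
\end{equation}

We cover the annulus $\{R\le r\le2R\}$ by balls of radius comparable to $R$ and rescale \eqref{eq:semi}. For large $R$, the oscillation of $U$ on the annulus is at most $CE(R/2,4R)^{1/2}\le CR^{-h-\beta}$. Summing over dyadic annuli shows that $U$ has a limit $y^\star$, with the stated rate.

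Let $\phi\in C_c^\infty(\R^d\setminus\{0\})$ be nonnegative and equal to $1$ on $\{1\le r\le2\}$. Testing \eqref{eq:sys} with $\phi(x/R)$ gives $R^{-d}\int\phi(x/R)\nabla f(U)=O(R^{-2})$. Thus $\nabla f(y^\star)=0$, and $y^\star$ is a minimizer. By convexity and \eqref{eq:sys},
\begin{equation}\label{eq:virial}
0\le f(U)-\min f\le\ip{\nabla f(U)}{U-y^\star}=|\nabla U|^2-\tfrac12\Delta|U-y^\star|^2 .
\end{equation}
The integral of the right-hand side against $\phi(x/R)$ is $O(R^{-2\beta})$, by \eqref{eq:tail}, integration by parts and the pointwise rate. A dyadic sum gives the energy bound.

Finally, suppose that $U$ is an entire solution. We have Pohozaev's identity
\[
\dv\Big(Tx-\big(\tfrac12|\nabla U|^2-f(U)+\min f\big)x\Big)=d\,\big(f(U)-\min f\big)-h|\nabla U|^2 .
\]
We integrate this identity, and the equality in \eqref{eq:virial}, against a standard cutoff that equals $1$ on $B_R$ and vanishes outside $B_{2R}$. The terms with derivatives of the cutoff are $O(R^{-2\beta})$. Letting $R\to\infty$ gives \eqref{eq:poh}.
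\end{proof}

\begin{rmk}
The exponents cannot be improved among solutions on exterior domains, as the power solutions of \cite{Vil} show. Take $n=1$, $k=h+\beta$, $p=2+2/k$ and $f(y)=|y|^p/p$. Then $U=cr^{-k}$ is a solution when $c^{p-2}=k(d-2-k)$. It satisfies $f''(U)=h^2/r^2$, so it is stable by Hardy's inequality.
\end{rmk}

\subsection{Nesterov Trajectories}

For $d=4$, we have $h+\beta=\sqrt3$. The radial case of Theorem~\ref{thm:ext} then takes the following form.

\begin{cor}\label{cor:nest}
Let $f\in C^2(\R^n)$ be convex and attain its minimum. Every eventually locally minimizing Nesterov trajectory $X$ converges to a minimizer $y^\star$, and
\[
|X(t)-y^\star|=O(t^{-\sqrt3}),\qquad f(X(t))-\min f=O(t^{-2-2\sqrt3}).
\]
Moreover,
\[
\int_0^\infty t^3\ip{\nabla f(X)}{X-y^\star}\,dt=4\int_0^\infty t^3\big(f(X)-\min f\big)\,dt<\infty .
\]
\end{cor}

\begin{proof}
Let $\bar y$ be a minimizer, and put $Z=X+\frac t2\dot X-\bar y$. The Lyapunov function $t^2(f(X)-\min f)+2|Z|^2$ of \cite{SBC} is nonincreasing, so $Z$ is bounded. Since $t^2(X(t)-\bar y)=\int_0^t2sZ(s)\,ds$, the trajectory is bounded as well. By Lemma~\ref{lem:bridge}, Theorem~\ref{thm:ext} applies to $U(x)=X(|x|)$. It gives the rate for $X$ and the integral identity.

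The mechanical energy $F=\frac12|\dot X|^2+f(X)-\min f$ is nonincreasing. Therefore
\[
t^4F(t)\le C\int_{t/2}^ts^3F(s)\,ds=O(t^{2-2\sqrt3}),
\]
which gives the rate for the objective.
\end{proof}

\begin{rmk}[The critical exponent]
Suppose in addition that $f$ is positively homogeneous of degree $p$ and positive away from the origin. Then $y^\star=0$ and $\ip{\nabla f(y)}y=pf(y)$. For $3\le d\le9$, identity \eqref{eq:poh} shows that a nonzero bounded entire solution can be stable outside a compact set only if $p=2d/(d-2)$. For $d=4$, this is the necessity of $p=4$ proved in \cite{MW}. It requires no rotational symmetry of either the objective or the solution.
\end{rmk}

\section*{AI Statement}
This paper, including its proofs, was written by an AI model. It has not been checked by a human referee.

\appendix

\section{Additional Proofs}\label{sec:app}

This appendix constructs the oscillating solutions used in Section~\ref{sec:holder}. Their components are plane waves in many directions, and the objective is a smoothed support function of their image.

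\begin{proof}[Proof of Proposition~\ref{prop:ten}]
By adding variables, we may assume $d=10$. By rescaling, it suffices to find a stable solution on $\overline B_R$ with $|U|=|\nabla U|=1$.

\paragraph{Step 1: a Fourier multiplier.}
Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^{10}$, and put
\[
m(\xi)=10\int\frac{\omega\otimes\omega}{|\xi+\omega|^2}\,d\sigma(\omega).
\]
We claim that $0\preceq m(\xi)\prec I$ for $\xi\ne0$. Let $\rho=|\xi|$, and let $a_D(\rho)$ be the mean of $(1+2\rho\omega_1+\rho^2)^{-1}$ over the unit sphere of $\R^D$. On that sphere, $\omega_1$ has density proportional to $(1-\omega_1^2)^{(D-3)/2}$. Hence $m(\xi)$ has the eigenvalue $a_{12}$ on $\xi^\perp$. Its trace is $10a_{10}$, so its eigenvalue along $\xi$ is $10a_{10}-9a_{12}$.

For $\rho\le1$, the classical formula $a_D(\rho)={}_2F_1(1,2-\frac D2;\frac D2;\rho^2)$ gives
\[
a_{10}=1-\tfrac35\rho^2+\tfrac15\rho^4-\tfrac1{35}\rho^6,\qquad
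a_{12}=1-\tfrac23\rho^2+\tfrac27\rho^4-\tfrac1{14}\rho^6+\tfrac1{126}\rho^8 .
\]
Consequently,
\[
10a_{10}-9a_{12}=1-\tfrac1{14}\rho^4\,(8-5\rho^2+\rho^4).
\]
Both eigenvalues are less than $1$ for $0<\rho\le1$. Since $a_D(\rho)=\rho^{-2}a_D(1/\rho)$, the same holds for $\rho>1$. This proves the claim.

\paragraph{Step 2: finitely many directions.}
For an even probability measure $\mu$ on the sphere, put
\[
g_\mu(z)=\int\cos(\omega\cdot z)\,d\mu,\qquad
k_\mu(z)=10\int\omega\otimes\omega\,\cos(\omega\cdot z)\,d\mu .
\]
Let $\mathcal G$ be the fundamental solution of $-\Delta$ in $\R^{10}$. Let $\mathcal K_\mu$ be the operator on $L^2(B_R;\R^{10})$ with kernel $\mathcal G(x-x')k_\mu(x-x')$. The kernel is weakly singular, so $\mathcal K_\mu$ is compact. The operator $\mathcal K_\sigma$ is the compression to $B_R$ of the Fourier multiplier $m$. Its norm is an eigenvalue, so Step 1 gives $\|\mathcal K_\sigma\|<1$.

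We approximate $\sigma$ weakly by finitely supported probability measures $\mu$ that are invariant under signed permutations of the coordinates. Each of them satisfies $\int\omega\otimes\omega\,d\mu=I/10$. The functions $g_\mu$ and $k_\mu$ converge locally uniformly to $g_\sigma$ and $k_\sigma$. We can therefore fix $\mu$ such that
\begin{equation}\label{eq:mu}
\|\mathcal K_\mu\|<1,\qquad g_\mu(z)<1\quad\text{for }0<|z|\le3R .
\end{equation}
For $|z|\ge1$, the second property follows from uniform convergence. For $|z|<1$, it holds because the support of $\mu$ spans $\R^{10}$.

We identify $L^2(\mu;\mathbb C)$, viewed as a real Euclidean space, with $\R^n$. Let $U(x)$ be the function $\omega\mapsto e^{i\omega\cdot x}$, and let $J(x):\R^{10}\to\R^n$ be $\sqrt{10}$ times the differential of $U$ at $x$. Then $|U|=|\nabla U|=1$, and
\[
\Delta U+U=0,\qquad \ip{U(x)}{U(x')}=g_\mu(x-x'),\qquad J(x)^\top J(x')=k_\mu(x-x').
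\]

\paragraph{Step 3: the objective.}
Consider the convex function
\[
f_0(y)=\max_{|x|\le2R}\ip{U(x)}y .
\]
Let $y=U(x_0)$ with $|x_0|\le R$. By \eqref{eq:mu}, the maximum is attained only at $x_0$, where the Hessian in $x$ is $-I/10$. By the implicit function theorem, the maximizer $x(y)$ is unique and smooth for $y$ in a neighborhood $\mathcal O$ of $\Gamma=U(\overline B_R)$. There we have $\nabla f_0(y)=U(x(y))$. Differentiating the equations $\ip{\partial_jU(x(y))}y=0$ shows that the differential of $x(y)$ equals $\sqrt{10}\,J^\top$ on $\Gamma$. Therefore
\[
\nabla f_0(U)=U,\qquad\nabla^2f_0(U)=JJ^\top\qquad\text{on }\overline B_R .
\]

For $\Phi\in C_c^\infty(B_R;\R^n)$, put $w=J^\top\Phi$. Then
\[
\|w\|_{L^2}^2=\int\ip{Jw}{\Phi}\le\|Jw\|_{\dot H^{-1}(\R^{10})}\|\nabla\Phi\|_{L^2}
=\ip{w}{\mathcal K_\mu w}_{L^2}^{1/2}\,\|\nabla\Phi\|_{L^2}.
\]
It follows that
\[
\int\ip{\nabla^2f_0(U)\Phi}\Phi=\|w\|_{L^2}^2\le\|\mathcal K_\mu\|\int|\nabla\Phi|^2 .
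\]

It remains to make the objective smooth. Put $f_1(y)=(1-\varepsilon)f_0(y)+\frac\varepsilon2|y|^2$. We still have $\nabla f_1(U)=U$. By \eqref{eq:mu} and Poincar\'e's inequality, $U$ is stable for $f_1$ when $\varepsilon>0$ is small. Let $\chi\in C_c^\infty(\mathcal O)$ equal $1$ near $\Gamma$, let $f_2$ be a mollification of $f_1$, and set
\[
f=f_2+\chi\,(f_1-f_2).
\]
We have $\nabla^2f_2\succeq\varepsilon I$, and $\chi(f_1-f_2)\to0$ in $C^2$ as the mollification scale tends to zero. At a small scale, $f$ is thus smooth and convex. It agrees with $f_1$ near $\Gamma$, so $U$ is a stable solution for $f$.
\end{proof}

\end{document}
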